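# Characterizing key-cast (and secure multicast) with computationally bounded eavesdropping nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langberg and Effros characterized the acyclic networks over which a set of terminals can obtain a common key that is perfectly secret from each non-terminal node. We ask what happens when the eavesdropping node is computationally bounded. We attach to every network a combinatorial *level* $\tau\in\{1,2,\dots,\infty\}$, where level 1 is their condition. Key-cast is impossible if $\tau=\infty$. Otherwise, it is possible *if and only if* $\tau$-party non-interactive key exchange (NIKE) without setup exists. Every level occurs.

Against arbitrary coalitions of nodes, a finite level is necessary, and it is sufficient given NIKE for as many parties as there are terminals. Secure multicast behaves differently. Against single nodes, computational assumptions never affect its feasibility. Against pairs of nodes, each instance is unconditionally feasible, infeasible, or equivalent to public-key encryption.

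All results concern a fixed network and passive, non-uniform eavesdroppers. Codes and cryptographic primitives alike may err with probability $1/\lambda$, and are required to work for infinitely many values of the security parameter $\lambda$.

## I. Introduction

A secret key shared by a group of users is the starting point of many distributed protocols. In the *key-cast* problem [2], such a key must be established over a noiseless acyclic network whose nodes hold independent random bits. Langberg and Effros [1] determine when this can be done so that no single non-terminal node learns anything about the key. They ask only for positive rate, since a short key can later seed a pseudorandom generator.

A key used in this way protects only against computationally bounded observers. It is therefore natural to bound the eavesdropper already during key dissemination. We do so for both tasks studied in [1].

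**Question 1 (Computational secure multicast).** *Over which networks can a source deliver a message to all terminals while hiding it from efficient eavesdropping nodes? What cryptography does each network require?*

**Question 2 (Computational key-cast).** *Over which networks can the terminals obtain a common key that is hidden from efficient eavesdropping nodes? What cryptography does each network require?*

The following examples illustrate our answers, which hold in the sense of Section II (non-uniform circuits, error $1/\lambda$, infinitely many $\lambda$).

**• Secure multicast.** Consider the path $v\to b_1\to s\to b_2\to d$ with an additional edge $v\to d$, where $b_1$ and $b_2$ collude. Node $v$ can send a public key to $s$ and the matching secret key to $d$, after which $s$ encrypts its message. Theorem III.1 shows that, given public-key encryption, chains of such steps solve every solvable instance. It also shows that against a single node the characterization in [1] is unchanged.

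**• Secure key-cast.** Here the picture changes even for a single node. Let $\mathcal P$ be a family of at least two subsets of $[n]$. The network $N(\mathcal P)$ has sources $s_1,\dots,s_n$, a relay $u$, and a terminal $d_P$ for each $P\in\mathcal P$. Every source has an edge to $u$, and $u$ has an edge to every terminal. In addition, $s_i$ has an edge to $d_P$ whenever $i\in P$.

For $\mathcal P=\{\{1\},\{2\}\}$, perfectly secret key-cast is impossible by [1]. Yet the Diffie–Hellman protocol [8] works: the sources send $g^{x_1},g^{x_2}$ through $u$, and each sends its exponent to its own terminal. In the same way, $k$-party NIKE solves the network with $k$ singletons.

Now let $\mathcal P$ consist of all 3-subsets of $[5]$. Any two terminals share a private source, so the network does not resemble a key exchange between independent parties. Nevertheless, key-cast over it is equivalent to three-party NIKE.

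Our main result, Theorem IV.1, says that every network behaves this way. Against single nodes, key-cast is either impossible or equivalent to $\tau$-party NIKE, where $\tau$ is a covering number of the network. Level 1 needs no assumption. Under the usual hardness assumptions, level 2 is achieved by Diffie–Hellman, level 3 by pairings [9], and all finite levels by indistinguishability obfuscation and one-way functions [10]. Conversely, a key-cast code for any one network of level $k$ yields $k$-party NIKE. Theorem IV.2 treats coalitions.

**• Earlier work.** The closest work is [1], which corresponds to level 1. Other studies of key-cast [2]–[5], including the recent work of Sayyari and Langberg on colluding and on active nodes, are information-theoretic. To our knowledge, the computational problem has not been characterized before. Secret transmission by one-time pads along undirected paths appears in [1] and, earlier, in the work of Jain [6] and of Renault, Renou and Tomala [7]. Halevi et al. [13] study secure computation over general interaction patterns, with a trusted setup.

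Known barriers suggest that the first levels differ. Key agreement has no black-box construction from one-way functions [11], and three-party NIKE has no superpolynomial security in Maurer's generic group model [12]. Our converse turns attacks into honest algorithms. That device is known, and is used, for example, by Rothblum and Vasudevan [14] for hash functions. We combine it with Yao's XOR lemma [15], [16].

Section II gives the model. Sections III and IV answer Questions 1 and 2, respectively.

## II. Model

**• Instances.** An instance $\mathcal I=(G,D,\mathcal B)$ consists of a directed acyclic graph $G=(V,E)$, a set $D$ of terminals without outgoing edges, and a nonempty family $\mathcal B$ of nonempty *coalitions* $B\subseteq V\setminus D$. It is a *single-node instance* if all coalitions are singletons. The key-cast setting of [1] takes all singletons of $V\setminus D$. We write $A_d$ for the set of nodes with a directed path to $d$, including $d$.

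**• Codes.** Each node $v$ holds independent uniform coins $r_v$. A code gives each node a Boolean circuit that computes its outgoing messages from its coins and incoming messages. Each terminal $d$ outputs a bit $K_d$. As in [1], edge alphabets are unrestricted. The view $\mathrm{View}_B$ consists of the coins and incoming messages of the nodes in $B$.

**• Secrecy.** The instance is fixed, while the code depends on a parameter $\lambda$ in an infinite set $\Lambda\subseteq\mathbb N$. *Efficient* means computable by a family of circuits of size polynomial in $\lambda$. A bit $b$ is *hidden given* $Y$ if, for every efficient $C$ and every $c>0$,
$$\Pr[C(Y)=b]\le \tfrac12+\lambda^{-c}$$
for all but finitely many $\lambda\in\Lambda$. Computational indistinguishability is likewise understood along $\Lambda$.

**Definition II.1 (Key-cast feasibility).** Let $|D|\ge2$. Key-cast is *feasible* if, for some infinite $\Lambda$, there are efficient codes satisfying:

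- **Decoding:** all the bits $K_d$ are equal, except with probability at most $1/\lambda$.
- **Secrecy:** each $K_d$ is hidden given $\mathrm{View}_B$, for each $B\in\mathcal B$.

**Definition II.2 (Secure-multicast feasibility).** Let $s\notin D$ be a node that reaches all terminals and belongs to no coalition, and let $m$ be the first bit of $r_s$. Secure multicast from $s$ is *feasible* if, for some infinite $\Lambda$, there are efficient codes in which all terminals output $m$ except with probability at most $1/\lambda$, and $m$ is hidden given each $\mathrm{View}_B$.

**• Primitives.** These follow the same conventions. In a *$k$-party NIKE*, or $k$-NIKE, party $i$ draws independent coins $r_i$, publishes $M_i=f_i(r_i)$, and outputs a bit $K_i=g_i(r_i,M_1,\dots,M_k)$. The functions are efficient, the outputs agree except with probability at most $1/\lambda$, and each $K_i$ is hidden given $(M_1,\dots,M_k)$. There is no setup. A 1-NIKE exists trivially, and a $k$-NIKE gives a $j$-NIKE for $j\le k$ by merging parties.

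In *$t$-message key agreement*, a sender holding a uniform bit $m$ and a receiver exchange $t$ alternating messages, the last from the sender. Both are efficient, the receiver recovers $m$ except with probability at most $1/\lambda$, and $m$ is hidden given the transcript. The case $t=2$ is *public-key encryption* (PKE). A 2-NIKE gives PKE on the same $\Lambda$, with public key $M_1$ and ciphertext $(M_2,K_2\oplus m)$.

To encrypt a string of polynomial length, encrypt every bit $\lambda$ times, always under a fresh key, and decode by majority. The error is then negligible. By the standard hybrid argument, encryptions of any two strings of equal length are indistinguishable.

**Remark II.1 (Re-indexing).** The error bound $1/\lambda$ may be replaced by $\lambda^{-c}$ for any fixed $c>0$. Indeed, for fixed $a>0$, rename the scheme with parameter $\lambda$ by $\lambda'=\lfloor\lambda^a\rfloor$, keeping one scheme for each value of $\lambda'$. This preserves efficiency and secrecy. We also discard finitely many parameters whenever convenient.

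Formally, Questions 1 and 2 ask when Definitions II.2 and II.1, respectively, can be met.

## III. Answering Question 1

### A. Preliminary notation and definitions

**Definition III.1 (Route).** A *$B$-route* from $v\in A_d$ to a terminal $d$ is a walk from $v$ to $d$ in the undirected version of $G[A_d]$ in which every edge incident with $B$ is traversed backwards, from head to tail. The route is *clean* if it avoids $B$.

**Claim III.1.** *If $v\ne u$ has a $\{u\}$-route to $d$, then it has a clean one.*

*Proof.* Suppose the route first enters $u$ from $w$. Then $(u,w)\in E$. By acyclicity, a directed path from $w$ to $d$ avoids $u$. Replace the rest of the route by such a path. ∎

In the language of [1], a clean $\{u\}$-route from $s\in A_d\setminus\{u\}$ to $d$ exists exactly when $u$ is not an unprotected cut vertex for $(s,d)$. Our proofs do not use this translation.

### B. Statement of main theorem for Section III

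**Theorem III.1.** *Consider secure multicast from $s$ in $(G,D,\mathcal B)$.*

*(a) If $s$ has a clean $B$-route to $d$ for all $B\in\mathcal B$ and $d\in D$, then multicast is feasible, even with zero error and perfect secrecy.*

*(b) If $s$ has no $B$-route to $d$ for some $B$ and $d$, then multicast is infeasible.*

*(c) In the remaining case, multicast is feasible if PKE exists. Conversely, its feasibility implies $|B|$-message key agreement for every $B\in\mathcal B$ such that $s$ has no clean $B$-route to some terminal.*

*Case (c) does not occur in single-node instances. If all coalitions have at most two nodes, feasibility in case (c) is equivalent to the existence of PKE.*

Part (a) is essentially known [1], [6], [7], and is included for completeness.

### C. The delivery protocols

Fix $B$ and $d$. Suppose that $s\notin B$ holds a string $z$ of polynomial length and has a $B$-route to $d$. We may assume that the route repeats no node. Let $s=v_0,v_1,\dots,v_\ell=d$ be its nodes outside $B$, in order, and put $z_0=z$.

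**Protocol III.1 (Padding, for a clean route).** For $i\in[\ell]$, the tail of the edge joining $v_{i-1}$ and $v_i$ draws a uniform string $z_i$ of length $|z|$ and sends it over that edge. Node $v_{i-1}$ sends $z_{i-1}\oplus z_i$ to $d$ along any directed path. The terminal knows $z_\ell$ and recovers $z$.

**Protocol III.2 (Encryption, for any route).** For $i\in[\ell]$, either $(v_{i-1},v_i)\in E$ or there is a directed path from $v_i$ to $v_{i-1}$.

- In the first case, $v_{i-1}$ sends $z_i:=z_{i-1}$ over the edge.
- In the second case, $v_i$ generates a key pair, calls the secret key $z_i$, and sends the public key to $v_{i-1}$. Node $v_{i-1}$ encrypts $z_{i-1}$ under it and sends the ciphertext to $d$ along any directed path.

The terminal knows $z_\ell$ and recovers $z_{\ell-1},\dots,z_0$ in turn, with negligible error.

In both protocols, each node acts only on its coins and incoming messages. Since $\ell$ is fixed, both are efficient.

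**Claim III.2.** *Let $(z,Y)$ have polynomial length and be independent of the protocol's coins. In either protocol, the view of $B$, jointly with $(z,Y)$, is indistinguishable from an efficiently sampled view independent of $(z,Y)$. For Protocol III.1 the two distributions are equal.*

*Proof.* In Protocol III.1, the coalition sees at most the strings $z_{i-1}\oplus z_i$. They are jointly uniform and independent of $(z,Y)$.

In Protocol III.2, it sees at most the public keys and ciphertexts. Replace the ciphertexts by encryptions of zeros, in decreasing order of $i$. When the ciphertext of step $i$ is treated, any ciphertext that encrypted its secret key $z_i$ has already been replaced. The rest of the view can therefore be generated without $z_i$, so the replacement is undetectable. The final view is independent of $(z,Y)$. ∎

### D. Proof of Theorem III.1

We first give the attack behind the impossibility statements.

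**Claim III.3.** *Fix an efficient code, $B$ and $d$. Let $U\subseteq A_d$ be the set of nodes with a $B$-route to $d$. Let $K_d'$ be the output of $d$ when the coins of $U\setminus B$ are replaced by fresh ones. Then $K_d'$ is efficiently computable from $\mathrm{View}_B$ and the fresh coins.*

*Proof.* No edge leads from $U$ to $A_d\setminus U$, since a route can be prefixed by any backward step. Hence the messages sent by nodes of $A_d\setminus U$ do not change.

Every edge from $A_d\setminus U$ to $U$ has an endpoint in $B$, since otherwise a route could be prefixed by that edge. So $\mathrm{View}_B$ determines all messages entering $U$. It also contains the coins of $U\cap B$. The coalition can now run the nodes of $U$, which include $d$, in topological order. ∎

*Proof of Theorem III.1.* For **achievability**, the source splits $m$ into uniform additive shares $(m_B)_{B\in\mathcal B}$. It delivers $m_B$ to each terminal along a $B$-route, with fresh coins each time. It uses Protocol III.1 in case (a) and Protocol III.2 in case (c).

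Fix $B$ and apply Claim III.2 to each delivery of $m_B$. The resulting view of $B$ depends only on the other shares and on fresh coins, so it is independent of $m$.

We turn to the **converse**. In case (b), $s\notin U$, so the resampling in Claim III.3 leaves $m$ unchanged. The resampled execution has the distribution of a real one. Thus $B$ computes $m$ with probability at least $1-1/\lambda$.

In case (c), fix $B$ and $d$ with no clean route, and delete all nodes outside $A_d$. The sender simulates the undirected component of $s$ in $G[A_d\setminus B]$. The receiver simulates the other components, one of which contains $d$. No edge joins the two sides.

Let $b_1,\dots,b_t$ be the nodes of $B\cap A_d$ in topological order. Their coins are drawn and announced by whoever speaks first. Define a party's *$j$-th announcement* as the messages its nodes send to $b_j$. A party can compute it from its own coins, the coins of $b_1,\dots,b_t$, and the other party's announcements of index less than $j$.

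The parties exchange $t$ alternating messages, the last from the sender. Message $j$ contains the speaker's announcements $j-1$ and $j$, where announcement $0$ is empty. The speaker of message $j$ has heard the other party's announcements up to index $j-1$, so this is well defined.

After message $t$, the receiver knows all of the sender's announcements and computes $K_d$. The transcript is part of $\mathrm{View}_B$, so $m$ is hidden given the transcript. This is $t$-message key agreement with $t\le|B|$, and empty messages can be prepended.

The last two assertions follow from Claim III.1 and the definition of PKE. ∎

## IV. Answering Question 2

Let $S=\bigcap_{d\in D}A_d$ be the set of nodes that reach every terminal.

**Definition IV.1 (Level).** A *$B$-cover* is a set $T\subseteq S\setminus B$ such that, for every terminal $d$, some node of $T$ has a $B$-route to $d$. Let $\tau_B$ be the least size of a $B$-cover, or $\infty$ if there is none. The *level* of the instance is
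$$\tau=\max_{B\in\mathcal B}\tau_B.$$

A finite level is at most $|D|$. In the setting of [1], the condition $\tau=1$ is that of [1, Corollary IV.1].

### A. The key-cast protocol

**Protocol IV.1.** Fix a $k$-NIKE with $k\ge\tau$. For each $B\in\mathcal B$, perform the following run with independent coins.

- List a minimum $B$-cover as $s_1,\dots,s_k$, with repetitions if necessary.
- Node $s_i$ draws the coins of party $i$ and sends $M_i$ to all terminals along arbitrary directed paths.
- For each $d$, choose $i(d)$ such that $s_{i(d)}$ has a $B$-route to $d$. Deliver the coins of party $i(d)$ to $d$, by Protocol III.1 if a clean route exists and by Protocol III.2 otherwise.
- Terminal $d$ computes the output of party $i(d)$ and calls it $K_d^B$.

Finally, $d$ outputs $K_d=\bigoplus_{B\in\mathcal B}K_d^B$.

### B. Statement of main theorems for Section IV

**Theorem IV.1.** *Consider a single-node instance of level $\tau$. If $\tau=\infty$, key-cast is infeasible. Otherwise, key-cast is feasible if and only if $\tau$-NIKE exists, both in the sense of Section II.*

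**Theorem IV.2.** *Consider an instance of level $\tau$ with arbitrary coalitions. If $\tau=\infty$, key-cast is infeasible. If $\tau<\infty$ and $\max\{\tau,2\}$-NIKE exists, key-cast is feasible.*

Take the network $N(\mathcal P)$ of the Introduction, with all non-terminal singletons as coalitions. The set $\{u\}$ is an $\{s_i\}$-cover for every $i$. Source $s_i$ has a $\{u\}$-route to $d_P$ exactly when $i\in P$. Hence the level is the least size of a set meeting every member of $\mathcal P$.

It follows that every level occurs, and that the family of all $t$-subsets of $[n]$, for $1\le t<n$, has level $n-t+1$. It also follows, by reduction from Hitting Set, that deciding $\tau\le k$ is NP-complete when $k$ is part of the input. Whether $\tau$ is finite can be decided by one graph search for each pair $(B,d)$.

The network with $k$ singletons has $k$ terminals and level $k$. The two theorems therefore identify the exact assumption under which finiteness of the level characterizes key-cast.

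**Corollary IV.1.** *Let $k\ge2$. Key-cast is feasible for all instances with $k$ terminals and finite level if and only if $k$-NIKE exists.*

### C. Preliminary definitions and claims

Fix codes meeting Definition II.1, and let $K$ be the output of one fixed terminal. We first show that $K$ barely depends on coins outside $S$.

**Claim IV.1.** *Resample the coins of a set $J\subseteq V\setminus S$. Except with probability at most $(|D|+1)/\lambda$, every output in the new execution equals the original $K$.*

*Proof.* Partition $J$ into sets $J_d$, $d\in D$, with $J_d\cap A_d=\emptyset$. Resample them one at a time. This gives $|D|+1$ executions, each with the true distribution. Except with the stated probability, the terminals agree within each of them. Resampling $J_d$ does not change $K_d$, so the common value is the same in all of them. ∎

Now suppose that $\{u\}\in\mathcal B$ and $\tau_{\{u\}}=k$, with $2\le k<\infty$. As in the converse of [1], we split the ancestors of $u$ into non-interacting parts.

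Let $W$ be the set of nodes other than $u$ that have a directed path to $u$. Then
$$S\setminus\{u\}\subseteq W.\tag{1}$$
Indeed, a node of $S$ outside $W\cup\{u\}$ reaches all terminals while avoiding $u$, and would form a cover of size one.

Let $W_1,\dots,W_n$ be the undirected components of $G[W]$ that meet $S$. Let $Z_i$ be the coins of $W_i$, and let $X_i$ be the messages sent from $W_i$ to $u$. Let $R$ be the coins of all nodes outside $W_1\cup\dots\cup W_n$. For $H\subseteq[n]$, define
$$Y_H=\big(X_1,\dots,X_n,\ R,\ (Z_i)_{i\in H}\big).$$
Finally, let $P_d$ be the set of indices $i$ such that some node of $W_i$ has a directed path to $d$ avoiding $u$.

**Claim IV.2.** *The strings $Z_1,\dots,Z_n,R$ are independent and uniform, and the following hold.*

1. *$X_i$ is efficiently computable from $Z_i$.*
2. *For each $d$, the bit $K$ is efficiently computable from $Y_{P_d}$ with error at most $1/\lambda$.*
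3. *Every subset of $[n]$ that meets all the sets $P_d$ has at least $k$ elements.*
4. *Every efficient $C$ satisfies $\Pr[C(Y_\emptyset)\ne K]>1/4$ for all but finitely many $\lambda\in\Lambda$.*

*Proof.* The strings are coins of disjoint sets of nodes.

(1) Every in-neighbor of a node of $W_i$ lies in $W_i$.

(2) From $X_1,\dots,X_n$ and $R$ one computes the view of $u$, and hence its outgoing messages. Consider the nodes with a directed path to $d$ avoiding $u$. Their coins appear in $Y_{P_d}$, and each of their in-neighbors is either such a node or $u$. Running them gives $K_d$.

(3) Choose $s_i\in W_i\cap S$. If $i\in P_d$, then $s_i$ has a clean $\{u\}$-route to $d$, as follows. When $u\notin A_d$, take any directed path. When $u\in A_d$, we have $W_i\subseteq A_d$, so we can walk inside $W_i$ to a node that reaches $d$ while avoiding $u$, and follow its path. Thus a set meeting every $P_d$ gives a $\{u\}$-cover of the same size.

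(4) By (1) above the claim, $R$ consists of $r_u$ and coins of nodes outside $S$. Node $u$ can resample the latter, obtaining $R'$, and evaluate $C(X_1,\dots,X_n,R')$. This input is exactly $Y_\emptyset$ in the resampled execution. If $C$ has error at most $1/4$, Claim IV.1 shows that $u$ finds the original $K$ with probability at least $3/4-(|D|+1)/\lambda$. By secrecy, this happens for only finitely many $\lambda$. ∎

The sets $P_d$ may overlap heavily, so we cannot simply assign terminals to independent parties. Instead, we publish as many of the secrets $Z_i$ as possible without making $K$ easy to compute. At that point, any one remaining secret makes $K$ easy, and at least $k$ secrets remain.

**Lemma IV.1.** *The properties in Claim IV.2 imply that $k$-NIKE exists.*

*Proof.* Put $\delta_j=\lambda^{-(3j+1)}$ for $0\le j\le n$. By Remark II.1, we may assume that the error in property 2 is at most $\delta_n$.

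**Step 1: a maximal hard set.** Call $H\subseteq[n]$ *easy on* an infinite set $\Lambda'\subseteq\Lambda$ if some efficient $C$ satisfies
$$\Pr[C(Y_H)\ne K]\le\delta_{|H|}\qquad\text{for all }\lambda\in\Lambda'.$$
Choose $\Lambda'$ to maximize the number of easy sets, and call the other sets *hard*. A set that is easy on $\Lambda'$ is easy on every infinite subset of $\Lambda'$. By maximality, no hard set is easy on such a subset. Therefore, for every hard $H$ and every efficient $C$,
$$\Pr[C(Y_H)\ne K]>\delta_{|H|}\qquad\text{for all but finitely many }\lambda\in\Lambda'.\tag{2}$$

By property 4, the empty set is hard. Let $H$ be an inclusion-maximal hard set, and write $\delta=\delta_{|H|}$. By property 2, every set containing some $P_d$ is easy. Hence $[n]\setminus H$ meets every $P_d$, and by property 3 it contains $k$ distinct indices $i_1,\dots,i_k$.

Each set $H\cup\{i_a\}$ is easy. So there are efficient $C_1,\dots,C_k$ such that the bits $L_a=C_a(Y_H,Z_{i_a})$ satisfy
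$$\Pr[L_a\ne K]\le\delta/\lambda^3\qquad\text{for all }\lambda\in\Lambda'.\tag{3}$$

**Step 2: a weak exchange.** Party $a\in[k]$ draws $Z_{i_a}$ and publishes $X_{i_a}$. Party 1 also draws $R$ and all $Z_i$ with $i\notin\{i_1,\dots,i_k\}$. It publishes their messages $X_i$, together with $R$ and $(Z_i)_{i\in H}$.

By property 1, each party's message depends only on its own coins. The transcript is exactly $Y_H$, and party $a$ can compute $L_a$.

A predictor of $L_a$ from $Y_H$ with error at most $\delta/2$ would, by (3), predict $K$ with error at most $\delta$ once $\lambda\ge2$. By (2), every efficient predictor of $L_a$ from the transcript therefore errs with probability greater than $\delta/2$, for all but finitely many $\lambda\in\Lambda'$.

**Step 3: amplification.** Run $N=\lambda/\delta$ independent copies of the weak exchange in parallel. Each party outputs the XOR of its $N$ bits. Since $n$ is fixed, $N$ is polynomial in $\lambda$.

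By (3), the parties disagree with probability at most
$$kN\delta/\lambda^3=k/\lambda^2,$$
which is at most $1/\lambda$ for $\lambda\ge k$. By the XOR lemma (Lemma A.1), each party's output is hidden given the full transcript. This is a $k$-NIKE on the sufficiently large elements of $\Lambda'$. ∎

### D. Proofs of Theorems IV.1 and IV.2

*Proof.* For **achievability**, run Protocol IV.1. In Theorem IV.1 take $k=\tau$. By Claim III.1, only padding is then used. In Theorem IV.2 take $k=\max\{\tau,2\}$, so that the NIKE also supplies PKE on the same set $\Lambda$.

The decoding error is at most $|\mathcal B|/\lambda$ plus a negligible term, which suffices by Remark II.1.

For secrecy, fix $B$ and $d$. Except with negligible probability, $K_d^B$ is the output of party $i(d)$ in run $B$. Apply Claim III.2 to each delivery in that run, with the coins of all $k$ parties included in $Y$. It shows that the view of $B$ in the run, jointly with this output, is indistinguishable from a view sampled from $M_1,\dots,M_k$ alone.

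The other runs are independent and can be sampled in full, including their outputs. A predictor for $K_d$ from $\mathrm{View}_B$ thus gives a predictor for the output of party $i(d)$ from $M_1,\dots,M_k$, with negligible loss. Hence $K_d$ is hidden.

We turn to the **converse**. Suppose first that $\tau=\infty$. Then there are $B$ and $d$ such that no node of $S\setminus B$ has a $B$-route to $d$. In the notation of Claim III.3, $U\setminus B\subseteq V\setminus S$. By that claim, $B$ can efficiently sample $K_d'$. By Claim IV.1, $K_d'=K$ with probability at least $1-(|D|+1)/\lambda$. This contradicts secrecy and proves the first assertion of both theorems.

Finally, suppose that a single-node instance of finite level $\tau$ is feasible. If $\tau=1$, a $\tau$-NIKE exists trivially. Otherwise, choose $\{u\}\in\mathcal B$ with $\tau_{\{u\}}=\tau$, and apply Claim IV.2 and Lemma IV.1. ∎

## V. Conclusions and open problems

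Against single efficient eavesdropping nodes, one integer determines the cryptography that key-cast over a network requires. The networks of [1] form level 1. Key-cast over any network of finite level $k$ is equivalent to $k$-party NIKE, in the sense of Section II. Two limitations remain.

First, Protocol IV.1 works for all $\lambda$ with negligible error whenever the underlying NIKE does, but Lemma IV.1 does not preserve these stronger properties. It passes to an infinite subset of parameters and gives inverse-polynomial error. We do not know whether the equivalence holds under the stronger convention.

Second, for coalitions the level gives only an upper bound on the assumption needed. Take sources $s_1,s_2,s_3$. For each $i$, add an edge $s_i\to d_i$ and a path $w_i\to b_i\to d_i$, where $w_i$ is fed by the other two sources. With the single coalition $\{b_1,b_2,b_3\}$, the level is 3. Yet if each $w_i$ sends the XOR of its two source bits, the XOR of all three bits is a perfectly secret key. Determining the exact assumption for every instance with coalitions is left open.

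## Appendix: The XOR lemma

We need Yao's lemma for a bit that is not necessarily determined by the predictor's input. For completeness we include Levin's proof [16], as presented in [15].

**Lemma A.1.** *Let $N$ be polynomially bounded, with $N\delta\ge\lambda$. Suppose that every efficient predictor of a bit $b$ from a string $Y$ of polynomial length errs with probability at least $\delta/2$, for all but finitely many $\lambda\in\Lambda$. Then, for $N$ independent copies $(Y_j,b_j)$, the XOR of the $b_j$ is hidden given $(Y_1,\dots,Y_N)$.*

*Proof.* Write bits as signs, and fix polynomials $\sigma$ and $Q$. Let $c_j$ be the maximum of
$$\big|\mathbb E[C(Y_1,\dots,Y_j)\,b_1\cdots b_j]\big|$$
over circuits of size at most $\sigma$, with $c_0=1$. For a maximizing $C$, put
$$F(y)=\mathbb E[C(y,Y_2,\dots,Y_j)\,b_2\cdots b_j].$$
Then $|\mathbb E[F(Y)b]|=c_j$. Hardwiring $y$ shows that $|F(y)|\le c_{j-1}$. In particular, $c_j=0$ if $c_{j-1}=0$.

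Otherwise, let $\hat F(y)$ be the empirical average over $Q^2$ independent samples of the last $j-1$ pairs, so that $\mathbb E|\hat F(y)-F(y)|\le1/Q$. Predict $b$ by $\operatorname{sign}(\hat F(Y)-\theta)$, where $\theta$ is uniform in $[-c_{j-1},c_{j-1}]$.

The mean of this prediction over $\theta$ is $\hat F(Y)$, clipped to that interval and divided by $c_{j-1}$. Clipping does not increase the distance to $F(Y)$. Hence the absolute correlation of the prediction with $b$ is at least $(c_j-1/Q)/c_{j-1}$.

Fixing the samples and $\theta$ by averaging, and negating if necessary, gives an efficient predictor with at least this correlation. The hypothesis yields
$$c_j\le(1-\delta)c_{j-1}+1/Q$$
for all $j\le N$ and all large $\lambda\in\Lambda$. Therefore $c_N\le e^{-\lambda}+N/Q$. Since $\sigma$ and $Q$ were arbitrary, the lemma follows. ∎

## References

[1] M. Langberg and M. Effros, "Characterizing positive-rate key-cast (and multicast network coding) with eavesdropping nodes," arXiv:2407.01703, 2024.

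[2] M. Langberg and M. Effros, "Network coding multicast key-capacity," *IEEE ITW*, 2022; arXiv:2202.03918.

[3] M. Langberg and M. Effros, "Multiple key-cast over networks," arXiv:2302.03524, 2023.

[4] R. Sayyari and M. Langberg, "Secure (multiple) key-cast over networks: Multiple eavesdropping nodes," arXiv:2605.12209, 2026.

[5] R. Sayyari and M. Langberg, "Secret key-distribution over networks with node-based adversarial errors," arXiv:2606.19305, 2026.

[6] K. Jain, "Security based on network topology against the wiretapping attack," *IEEE Wireless Communications*, 2004.

[7] J. Renault, L. Renou, and T. Tomala, "Secure message transmission on directed networks," *Games and Economic Behavior*, vol. 85, pp. 1–18, 2014.

[8] W. Diffie and M. Hellman, "New directions in cryptography," *IEEE Transactions on Information Theory*, 1976.

[9] A. Joux, "A one round protocol for tripartite Diffie–Hellman," *ANTS*, 2000.

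[10] D. Boneh and M. Zhandry, "Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation," *CRYPTO*, 2014.

[11] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *STOC*, 1989.

[12] A. Afshar, G. Couteau, M. Mahmoody, and E. Sadeghi, "Fine-grained non-interactive key-exchange: Constructions and lower bounds," *EUROCRYPT*, 2023.

[13] S. Halevi, Y. Ishai, A. Jain, E. Kushilevitz, and T. Rabin, "Secure multiparty computation with general interaction patterns," *ITCS*, 2016.

[14] R. Rothblum and P. Vasudevan, "Collision-resistance from multi-collision-resistance," *CRYPTO*, 2022.

[15] O. Goldreich, N. Nisan, and A. Wigderson, "On Yao's XOR-lemma," ECCC TR95-050, 1995.

[16] L. Levin, "One-way functions and pseudorandom generators," *Combinatorica*, 1987.
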